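# Searching Generalized Nash Equilibria Without Global Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed algorithms for generalized Nash equilibria (GNEs) rely on global information, such as the number $n$ of players, labels, a leader, or constants of the game and the graph. Lu, Jing, and Wang asked whether such information can be avoided completely. We show that it can if a null set of initial states is excluded, and that some exclusion is necessary. We consider monotone games with compact convex private constraints, shared affine constraints, a KKT point, and gradients that depend on the opponents through locally Lipschitz sums. For these games, a time-invariant algorithm using only private data converges to a variational GNE from almost every initial state, on every uniformly jointly strongly connected digraph. Its message dimension is independent of $n$, and its asymptotic exponents can be made arbitrarily close to the classical centralized ones. On fixed connected undirected graphs, an explicit equation with two scalars per player elects a leader and determines $n$ exponentially fast from almost every initial state. Weighted digraphs are different: if players receive only a weighted sum of message differences, a regular rest point requires messages of dimension at least $(n-1)/3$, even for Cournot games.**

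***Index Terms*—Anonymous network, consensus, distributed algorithm, generalized Nash equilibrium (GNE), symmetry breaking.**

## I. Introduction

When players share a resource and communicate only with neighbors, a GNE has to be computed through the network. Lu, Jing, and Wang [1] did this for strongly monotone, weakly coupled games on undirected graphs. Their algorithm contains the number of players. They noted that this number can be learned if one player is singled out in advance, and they left open how to avoid global information completely.

Later work relaxed other requirements. Operator splitting permits fixed steps [2], adaptive gains remove the need to know constants [3], and nonlinear shared constraints are treated in [4]. Merely monotone games are studied in [5], and compressed messages in [6]. For general games these methods keep estimates indexed by the players. For aggregative games the players track an average, and $n$ is needed to recover the sum or a player's own influence on it [7], [8]. On unbalanced digraphs, the usual averaging tools need out-degrees [9], or labels and an $n$-dimensional eigenvector estimate [10].

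The theory of anonymous networks explains part of the difficulty. A deterministic rule cannot distinguish a graph from its covers [11]. It can compute proportions but not totals [12], and under directed broadcast it cannot even compute averages [13]. Discrete protocols overcome this with random bits [14], [15], and random sampling gives statistical estimates of $n$ [16]. The continuous-time counting method of [17] needs a special node. We know of no earlier GNE dynamics that dispenses with all of this information. This paper makes three contributions.

1) We answer the question of [1]. Under Assumptions 1–3 below, a variational GNE is found from almost every initial state without $n$, assigned labels, a leader, out-degrees, a common time origin, or any global constant (Theorem 1). The game may be merely monotone, and the graph may be directed, unbalanced, and switching. The word "almost" cannot be removed (Theorem 2).
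2) On fixed undirected graphs, an explicit equation generates a leader and the number $n$, and then comes to rest (Theorem 3). It uses an instability instead of stored identifiers. It resolves a random asymmetry of size $\delta$ in expected time $O(\ln(1/\delta))$, the order that Theorem 2 shows to be necessary.
3) For consensus-type coupling on weighted digraphs, a regular rest point requires message dimension linear in $n$, even with labels. For the same games, dimension six suffices on undirected graphs (Theorem 4).

Section II gives the model and the algorithms. Section III contains the theorems and proofs, Section IV an example, and Section V open questions.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $a^+=\max(a,0)$, $P_{\mathcal K}$ for the projection onto $\mathcal K$, and $1_{\{\cdot\}}$ for an indicator. Positive constants $C,c$ may change from line to line. Given weights $a_{ij}(t)\ge0$ and a variable $v_i$ held by each player, put

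$$D_i[v]=\sum_j a_{ij}(t)(v_j-v_i).$$

*Lemma 1 (cf. [18]):* Let $\mathcal K$ be closed and convex, $z\in\mathcal K$, $p=P_{\mathcal K}(u-g)$, and $q=P_{\mathcal K}(u-g')$. Then $\|p-q\|\le\|g-g'\|$ and

$$\|p-z\|^2\le\|u-z\|^2-2g^T(q-z)+\|g-g'\|^2-\|q-u\|^2.$$

*Proof:* Projections are nonexpansive. The projection inequalities give

$$\|p-z\|^2\le\|u-z\|^2-\|p-u\|^2-2g^T(p-z),$$
$$2g'^T(p-q)\ge\|u-q\|^2+\|p-q\|^2-\|p-u\|^2.$$

Combine them with $2(g'-g)^T(p-q)\le\|g-g'\|^2+\|p-q\|^2$. ■

### B. Problem Formulation

Player $i$ chooses $x_i$ in a nonempty compact convex set $K_i\subset\mathbb R^m$, which includes its private constraints. The indices serve only the analysis. Let $K=\prod_iK_i$ and

$$\chi=\Big\{x\in K: Ax:=\sum_jA_jx_j\le d\Big\},\qquad d\in\mathbb R^l.$$

An equation is written as two inequalities. Every player knows $d$, but no splitting $d=\sum_i d_i$ is given.

The cost $J_i$ is convex and differentiable in $x_i$, and $\Psi$ stacks the gradients $\nabla_{x_i}J_i$. A *variational GNE* is a point $x\in\chi$ with $\Psi(x)^T(x'-x)\ge0$ for all $x'\in\chi$. By convexity it is a GNE. On $K$, these points are the zeros of

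$$\operatorname{Err}(x)=\max_{x'\in\chi}\big(\Psi(x')^T(x-x')\big)^++\|(Ax-d)^+\|.$$

A player must be able to describe its cost without knowing who else is playing.

*Assumption 1:* The gradients have the form

$$\nabla_{x_i}J_i(x)=G_i\Big(x_i,\ \sum_{j=1}^n w_i\big(x_i,\varphi_j(x_j)\big)\Big).\tag{1}$$

The maps $\varphi_i:K_i\to\mathbb R^r$, $w_i$, and $G_i$ are continuous. The maps $w_i$ and $G_i$ are locally Lipschitz in their second argument, which ranges over a Euclidean space, uniformly in $x_i\in K_i$.

Here $\varphi_j$ carries the action and any public attributes of player $j$. Form (1) covers aggregative games and games with pairwise interactions. It also covers the general costs of [1], in which labels are part of the game: take $\varphi_j=(j,x_j)$ and let $w_i$ place $x_j$ in block $j$.

*Assumption 2:* $\Psi$ is monotone on $K$, and there is a Karush–Kuhn–Tucker (KKT) pair $x^*\in\chi$, $Y^*\ge0$. That is, $Y^{*T}(d-Ax^*)=0$ and $(\Psi(x^*)+A^TY^*)^T(x-x^*)\ge0$ for all $x\in K$.

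*Assumption 3:* The weights $a_{ij}(t)$ are measurable and bounded. There are $T_0,a_0>0$, unknown to the players, such that for every $t$ the arcs $j\to i$ with $\int_t^{t+T_0}a_{ij}\ge a_0$ form a strongly connected digraph.

An *algorithm without global information* is a system

$$\dot\xi_i=f_i\big(\xi_i,D_i[\mu]\big),\qquad x_i=X_i(\xi_i),\tag{2}$$

where the message $\mu_i$ consists of $\kappa$ entries of $\xi_i$. The dimension of $\xi_i$ and the continuous maps $f_i,X_i$ are determined by $(K_i,G_i,w_i,\varphi_i,A_i,d)$ through one rule common to all players.

*Problem 1:* Find such an algorithm whose actions converge to a GNE whenever Assumptions 1–3 hold.

Our lower bounds use the Cournot games

$$J_i=x_i\Big(\sum_jx_j-\theta_i\Big),\qquad K_i=[-2,2],\qquad 0<\theta_i<2,\tag{3}$$

with no shared constraint. They are strongly monotone, and the unique Nash equilibrium (NE) is $x_i^*=\theta_i-\sum_j\theta_j/(n+1)$.

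To avoid multiplier consensus, we let each player own an additive share of the multiplier. Put $z_i=(x_i,y_i)\in Z_i=K_i\times\mathbb R_+^l$, $Z=\prod_iZ_i$, and

$$T_i(z)=\Big(\nabla_{x_i}J_i(x)+A_i^T\sum_jy_j,\ \ d-Ax\Big).$$

*Lemma 2:* Under Assumptions 1 and 2, $T$ is continuous and monotone on $Z$. For some $B,L_0\ge0$,

$$\|T(z)-T(z')\|\le B+L_0\|z-z'\|,\tag{4}$$

with $B=0$ if $\Psi$ is Lipschitz. A point $z$ solves the variational inequality for $(Z,T)$ exactly when $(x,\sum_jy_j)$ is a KKT pair. In that case $x$ is a variational GNE.

*Proof:* The terms containing $A$ form a skew-symmetric linear map, and $\Psi$ is bounded on $K$. This gives monotonicity and (4). The inequalities in $y_i$ say that $Ax\le d$ and $y_i^T(d-Ax)=0$. The inequality in $x$ is the remaining KKT condition. For $x'\in\chi$, complementarity gives $(\sum_jy_j)^TA(x'-x)\le0$, so $\Psi(x)^T(x'-x)\ge0$. ■

### C. Algorithms for Searching a GNE

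**Switching digraphs.** The algorithm of [1] runs $n$ leader-following protocols in parallel. We run one, and let the players take turns leading it.

Fix $0<\beta<1$, and put $\gamma_k=k^{-\beta}$ and $\Gamma_k=\sum_{j\le k}\gamma_j$. Player $i$ holds $\zeta_i=(z_i,\tilde z_i,\bar x_i)$ and plays $x_i=P_{K_i}(\bar x_i)$. With $\hat z_i=(\hat x_i,\hat y_i)=P_{Z_i}(\tilde z_i)$, define

$$
\begin{aligned}
o_i&=(\varphi_i(\hat x_i),\ A_i\hat x_i,\ \hat y_i),\\
W_i(\zeta_i,o)&=(w_i(\hat x_i,o'),\ o'',\ o'''),\\
H_i(\zeta_i,\sigma)&=(G_i(\hat x_i,\sigma')+A_i^T\sigma''',\ d-\sigma''),
\end{aligned}
$$

where primes denote the three blocks. For $S_i=\sum_jW_i(\zeta_i,o_j)$ we have $H_i(\zeta_i,S_i)=T_i(\hat z)$.

Let $P_i^k$ be the projection onto $K_i\times[0,k]^l$. The following map is a step of Popov's method [19] with averaging:

$$
\begin{aligned}
z_i^{\rm new}&=P_i^k(z_i-\gamma_kH_i),\\
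U_i^k(\zeta_i,\sigma)&=\Big(z_i^{\rm new},\ P_i^{k+1}(z_i^{\rm new}-\gamma_{k+1}H_i),\ P_{K_i}\big(\bar x_i+\tfrac{\gamma_k}{\Gamma_k}(\hat x_i-\bar x_i)\big)\Big).
\end{aligned}
$$

Fix $\eta>0$ and divide $[0,\infty)$ into frames $k=1,2,\dots$. With $N=N_k=\lceil k^\eta\rceil+1$, frame $k$ consists of slots $\ell=0,\dots,N+3$, each of length $N$. At position $u\in[0,N]$ within a slot, put

$$R=\min\{1,u,N-u\},\qquad E=(1-|u-N/2|)^+.$$

At negative times put $R=E=0$. Player $i$ reads $k,\ell,R,E$ from its own clock $\tau_i$. From a further scalar $s_i$ it forms $\pi_i=1/(1+e^{-s_i})$ and

$$b_{i\ell}=(1-|\ell-N\pi_i|)^+,\qquad g_{i\ell}=\min\{1,(3-|\ell-N\pi_i|)^+\}.$$

The algorithm is

$$
\begin{cases}
\dot\tau_i=1,\qquad \dot s_i=0\\
\dot v_i=D_i[v]+1_{\{\ell\le N\}}\,R\,g_{i\ell}\big((b_{i\ell},o_i)-v_i\big)\\
\dot\sigma_i=1_{\{\ell\le N\}}\,E\,v_i^0\,W_i(\zeta_i,v_i^1)-1_{\{\ell=N+3\}}\,R\,\sigma_i\\
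\dot\omega_i=1_{\{\ell=N+1\}}\,R\,\big(U_i^k(\zeta_i,\sigma_i)-\omega_i\big)\\
\dot\zeta_i=1_{\{\ell=N+2\}}\,R\,(\omega_i-\zeta_i).
\end{cases}\tag{5}
$$

Only $v_i=(v_i^0,v_i^1)\in\mathbb R\times\mathbb R^{r+2l}$ is transmitted. Since $R$ and $E$ vanish at slot boundaries, the vector field is continuous and has the form (2).

*Remark 1:* The unassigned initial value $s_i(0)$ plays the role of a random identifier, as in [14]. It only selects slots, and no list of players is ever built. The buffer $\omega_i$ is Branicky's device for running an iteration inside a differential equation [20].

**Fixed undirected graphs.** Here a much simpler system suffices to generate the missing information. Put $\psi(h)=h/(1+h^2)$ and

$$h_i=2+D_i[q],\qquad \dot q_i=-D_i[p],\qquad \dot p_i=\psi(h_i)-p_i.\tag{6}$$

The flag $\lambda_i=\min\{1,(2h_i-2)^+\}$ drives two filters with a constant private input $\vartheta_i$:

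$$\dot u_i=D_i[u]-\lambda_iu_i+\vartheta_i,\qquad \dot\nu_i=D_i[\nu]+\lambda_i(u_i-\nu_i).\tag{7}$$

*Remark 2:* The function $\psi$ is the Perona–Malik nonlinearity [21]. Concentration into a single spike is known for discrete forward-backward diffusion on a line [22]. Here it performs an election on an arbitrary graph. The first filter in (7) is related to the counting dynamics of [17], where the leader is given.

## III. Main Results

We first state the four theorems. Constants may depend on the game and the graph. In Theorem 1 they also depend on the initial state.

*Theorem 1:* Let Assumptions 1–3 hold, $\eta>0$, and $1/2<\beta<1$. If $\Psi$ is Lipschitz, allow any $0<\beta<1$. For every initial state of (5) with pairwise distinct $s_i(0)$, every solution exists for all $t\ge0$, the actions converge to a variational GNE, and

$$\operatorname{Err}(x(t))=O\big(t^{-(1-\beta)/(1+2\eta)}\big).$$

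The exponent can be made arbitrarily close to $1/2$, or to $1$ in the Lipschitz case. These are the exponents of the centralized prox-method [18].

*Theorem 2:* Apply any algorithm without global information to (3) with all $\theta_i=1$ and unit weights. Suppose that the actions of some solution on the triangle converge to the NE. Then the following hold on the hexagon.

1) The actions of some solution $\xi^\circ$ converge to a point that is not an NE.
2) If $X_i$ is Lipschitz and the flow is Lipschitz in the initial state uniformly in time, convergence to the NE fails on a nonempty open set. This includes all nonexpansive flows.
3) Suppose $f_i,X_i$ are locally Lipschitz and the solution on the triangle is bounded. There are $t_0,c>0$ such that, for small $\delta$, every solution starting within $\delta$ of $\xi^\circ(0)$ satisfies $\|x(t)-x^*\|\ge1/20$ for $t_0\le t\le c\ln(1/\delta)$.

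*Theorem 3:* Let the weights be constant and symmetric and the graph connected. For every initial state of (6)–(7) outside a closed null set, the following hold.

1) After a finite time $t^*$, one fixed player has $\lambda_i=1$ and all others have $\lambda_i=0$.
2) The whole state converges exponentially, and $\nu_i\to\sum_j\vartheta_j$ for every $i$.
3) The common limit of the $p_i$ is an injective function of $n$, independent of the graph.

Moreover, within any bounded set, the initial states with $t^*>t$ have volume at most $Ce^{-ct}$.

For the last theorem, consider the games (3) with constant positive weights $a$ on fixed arcs. The weights range over a given class, either unrestricted or symmetric. Call a rest point $\xi^*$ for $(a^*,\theta^*)$ *regular* if both of the following hold.

- Near it, $f_i$ and $X_i$ are $C^1$ in their arguments and in $\theta_i$.
- There is $C$ such that, for all $(a,\theta,\xi)$ near $(a^*,\theta^*,\xi^*)$, some rest point for $(a,\theta)$ whose actions form the NE lies within $C\|\dot\xi\|$ of $\xi$.

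If a $C^1$ algorithm is correct from almost every initial state for all nearby data, every rest point with a Hurwitz Jacobian is regular, by the implicit function theorem. The definition also permits conserved quantities.

*Theorem 4:* For the games (3), the following hold.

1) On connected undirected graphs, there is an algorithm without global information, with $\kappa=6$, that converges exponentially to a regular rest point from almost every initial state.
2) On a star with arcs in both directions and unrestricted positive weights, any system (2) with a regular rest point has $\kappa\ge(n-1)/3$. This holds for any finite state dimension, even if $f_i$ and $X_i$ may depend on $i$ and $n$.

The proof of Theorem 1 rests on two lemmas. The first is a standard leader-following estimate (cf. [23]).

*Lemma 3:* Under Assumption 3, for each $j$ the system $\dot e_i=D_i[e]-1_{\{i=j\}}e_i$ is exponentially stable, uniformly in the starting time.

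*Proof:* The system preserves order, so it suffices to start from $e=\mathbf 1$. Then $\epsilon=\mathbf 1-e$ is nonnegative and, for a constant $\Lambda$,

$$\dot\epsilon_i\ge-\Lambda\epsilon_i+\sum_ka_{ik}\epsilon_k+1_{\{i=j\}}.$$

After time $T_0$, $\epsilon_j$ exceeds a positive constant. Suppose $\epsilon_i\ge c$ on a nonempty proper subset at the start of a period of length $T_0$. These entries stay above $ce^{-\Lambda T_0}$ during the period. By Assumption 3, some further entry is at least $a_0ce^{-2\Lambda T_0}$ at its end. After $n$ periods, $0\le e\le(1-c')\mathbf 1$ with $c'>0$ independent of the starting time. ■

Call a sequence *negligible* if it is $O(k^{-p})$ for every $p$, and write $\approx$ for equality up to a negligible term. The value $\zeta_i^k$ held by player $i$ is constant during its slots $0,\dots,N+1$ of frame $k$. Define $o_i^k$ and $S_i^k$ from these values.

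*Lemma 4:* Under the hypotheses of Theorem 1, solutions exist for all time and $\zeta_i^{k+1}\approx U_i^k(\zeta_i^k,S_i^k)$.

*Proof:* The values of $U_i^k$ are $O(k)$, hence so are $\omega_i$ and $\zeta_i$. By the maximum principle, the multiplier block of $v_i$ is $O(k)$ and its other blocks are bounded. Thus $W_i=O(k)$, and $\sigma_i$ grows at most polynomially. In particular, no solution blows up.

The clock offsets are constant. Define the *core* of a slot as the interval during which all clocks are in that slot and all players have $R=1$. It omits only $O(1)$ time from each end of any player's slot. For large $k$, every sampling pulse $E$ lies in the core, at least $N/2-O(1)$ after its start.

The $\pi_i$ are distinct points of $(0,1)$. For large $k$, the sets $\{\ell:g_{i\ell}>0\}$ are therefore disjoint subsets of $\{0,\dots,N\}$, and $\sum_\ell b_{i\ell}=1$. Say that $j$ *owns* slot $\ell$ if $g_{j\ell}=1$. The slots owned by $j$ in a frame are consecutive. They include every slot with $b_{j\ell}>0$, and the last of them has $b_{j\ell}=0$.

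In the core of a slot owned by $j$, only $j$ forces the $v$-equation, and its target $(b_{j\ell},o_j^k)$ is constant. By Lemma 3, every $v_i$ is within $O(ke^{-cN})$ of this target from the first sampling time to the end of the core. The pulse $E$ has integral one. Hence the slot adds $b_{j\ell}W_i(\zeta_i^k,o_j^k)$ to $\sigma_i$, up to a negligible term.

Now take an unowned slot $\ell\le N$. The most recent owned slot, in this frame or the preceding one, was the last of its owner. So $v^0$ was negligible at the end of that slot's core. From then until the end of the present core, every target for $v^0$ is zero. By the maximum principle $v^0$ stays negligible, and so does the contribution to $\sigma_i$.

Slot $N+3$ multiplies $\sigma_i$ by $e^{-(N-1)}$, so each late frame begins with $\sigma_i\approx0$. Summing over $\ell\le N$ gives $\sigma_i\approx S_i^k$. Slots $N+1$ and $N+2$ copy $U_i^k(\zeta_i^k,\sigma_i)$ into $\omega_i$ and then into $\zeta_i$, with errors $O(ke^{-N})$. Finally, by Assumption 1, $U_i^k$ is Lipschitz in $\sigma$ near $S_i^k$, uniformly in $k$. ■

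*Proof of Theorem 1:* Let $z_k,\hat z_k,\bar x_k$ stack the values held in frame $k$. Put $T^k=T(\hat z_k)$ and $P^k=\prod_iP_i^k$. Lemma 4 gives

$$z_{k+1}\approx P^k(z_k-\gamma_kT^k),\qquad \hat z_k\approx P^k(z_k-\gamma_kT^{k-1}).$$

All these vectors are $O(k)$, so their products with negligible terms are negligible. Let $\varepsilon_k$ denote any negligible sequence, and put

$$\Delta_k=\gamma_k\|T^k-T^{k-1}\|,\qquad \rho_k=\|\hat z_k-z_k\|.$$

By Lemma 1, $\|z_{k+1}-\hat z_k\|\le\Delta_k+\varepsilon_k$. Hence (4) gives $\Delta_k\le\gamma_k(B+L_0\rho_k+L_0\Delta_{k-1})+\varepsilon_k$. Once $6\gamma_k^2L_0^2\le1$, this implies

$$2\Delta_k^2\le6B^2\gamma_k^2+\rho_k^2+\Delta_{k-1}^2+\varepsilon_k.\tag{8}$$

Set $Q_k(z)=\|z_k-z\|^2+\Delta_{k-1}^2$. Any bounded subset of $Z$ lies in the range of $P^k$ for large $k$. Uniformly on such a subset, Lemma 1, (8), and monotonicity yield

$$Q_{k+1}(z)\le Q_k(z)-2\gamma_kT(z)^T(\hat z_k-z)+6B^2\gamma_k^2+\varepsilon_k.\tag{9}$$

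The last two terms are summable under either hypothesis on $\beta$.

Put $z_k^{\rm av}=\Gamma_k^{-1}\sum_{j\le k}\gamma_j\hat z_j$, choosing any undefined initial terms arbitrarily in $Z$. Summing (9) gives, on bounded subsets of $Z$,

$$T(z)^T(z_k^{\rm av}-z)\le C/\Gamma_k.\tag{10}$$

Convergence follows by the usual ergodic Opial argument. For a solution $z^*$ of the variational inequality, (9) shows that $Q_k(z^*)$ converges. Thus $z_k$, $\Delta_k$, and $\hat z_k$ are bounded. It follows that $\Delta_k\to0$ and $\hat z_k-z_{k+1}\to0$. By (10) and Minty's lemma, every cluster point of $z_k^{\rm av}$ is a solution.

If $z'$ and $z''$ are two cluster points, then $Q_k(z')-Q_k(z'')$ converges. Hence $z_k^T(z'-z'')$ converges, and so does $(z_k^{\rm av})^T(z'-z'')$. This forces $z'=z''$. By Lemma 2, the action part $x_k^{\rm av}$ converges to a variational GNE.

For the rate, write $z=(x',y')$. Let $Y'$ and $Y_k^{\rm av}$ be the sums of the multiplier shares. The left side of (10) equals

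$$\Psi(x')^T(x_k^{\rm av}-x')+Y'^T(Ax_k^{\rm av}-d)+(Y_k^{\rm av})^T(d-Ax').$$

Taking $x'\in\chi$ and $Y'=0$ bounds the first term of $\operatorname{Err}(x_k^{\rm av})$ by $C/\Gamma_k$. Next take $x'=x^*$ and $Y'=Y^*+e$, with $e\ge0$ and $\|e\|\le1$. The KKT conditions give $e^T(Ax_k^{\rm av}-d)\le C/\Gamma_k$, which bounds the second term.

Finally, $\bar x_k$ is within a negligible distance of $K$, so $\Gamma_k\bar x_{k+1}\approx\Gamma_{k-1}\bar x_k+\gamma_k\hat x_k$. Therefore $\bar x_{k+1}=x_k^{\rm av}+O(1/\Gamma_k)$. During a frame, each $\bar x_i$ moves along a segment of length $O(1/\Gamma_k)$. The players' frame indices eventually differ by at most one. Since $\operatorname{Err}$ is Lipschitz, $\Gamma_k\asymp k^{1-\beta}$, and frame $k$ occurs at time $t\asymp k^{1+2\eta}$, the theorem follows. ■

*Proof of Theorem 2:* We use Angluin's covering argument [11]. If $(\xi_1,\xi_2,\xi_3)$ is the given solution, then $\xi^\circ=(\xi_1,\xi_2,\xi_3,\xi_1,\xi_2,\xi_3)$ solves (2) on the hexagon. Its actions tend to $1/4$, whereas the NE actions are $1/7$. This proves 1).

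Under the hypothesis of 2), the actions of nearby solutions stay close to those of $\xi^\circ$ for all time. For 3), Grönwall's inequality gives $\|\xi(t)-\xi^\circ(t)\|\le\delta e^{\Lambda t}$ while the right side is at most one. This is at most $\sqrt\delta$ for $t\le\ln(1/\delta)/(2\Lambda)$, and $1/4-1/7>1/10$. ■

For Theorem 3, let $L$ be the Laplacian and define

$$V(q)=\tfrac12\sum_i\ln(1+h_i^2),\qquad h=2\cdot\mathbf 1-Lq.$$

*Lemma 5:* On $\mathbf 1^\perp$, $V$ has compact sublevel sets and exactly one critical point for each nonempty set $S$ of players. With $k=|S|$, this point has $h_i=1/\alpha$ on $S$ and $h_i=\alpha$ elsewhere, where $0<\alpha\le1/2$ and

$$(n-k)\alpha+k/\alpha=2n.\tag{11}$$

Its Hessian is nonsingular and has exactly $k-1$ negative eigenvalues.

*Proof:* The map $q\mapsto h$ is an affine bijection from $\mathbf 1^\perp$ onto $\{\sum_ih_i=2n\}$, which gives compactness.

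Since $\nabla V=-L\psi(h)$, a point is critical exactly when all $\psi(h_i)$ agree. Some $h_i$ is at least $2$; call it $1/\alpha$. The equation $\psi(h)=\psi(1/\alpha)$ has exactly the roots $\alpha$ and $1/\alpha$. This gives the stated form and (11).

The left side of (11) is strictly convex in $\alpha$, tends to infinity at $0$, and equals $n$ at $1$. So (11) has exactly one root in $(0,1)$. The derivative there is negative, that is, $(n-k)\alpha^2<k$.

The Hessian has the inertia of $\sum_i\psi'(h_i)e_i^2$ on $\mathbf 1^\perp$. Here $\psi'(\alpha)>0$ and $\psi'(1/\alpha)=-\alpha^2\psi'(\alpha)$. The form is negative definite on the $(k-1)$-dimensional space of zero-sum vectors supported on $S$. It is positive definite on those supported on $S^c$.

If $k<n$, the remaining direction is $\mathbf 1_S/k-\mathbf 1_{S^c}/(n-k)$. There the form equals

$$\psi'(\alpha)\Big(\frac1{n-k}-\frac{\alpha^2}{k}\Big)>0.$$

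These three subspaces are mutually orthogonal for the form. ■

*Proof of Theorem 3:* For $n=1$ we have $h_1\equiv2$ and the claims are immediate. Let $n\ge2$. System (6) gives $\dot q=Lp$ and

$$\ddot q+\dot q+\nabla V(q)=0.\tag{12}$$

The mean of $q$ is constant and does not affect $h$. We work with $(q^\perp,\dot q)\in\mathbf 1^\perp\times\mathbf 1^\perp$. This is a surjective linear image of the full state, so volume estimates on bounded sets transfer back.

The energy $V+\|\dot q\|^2/2$ has derivative $-\|\dot q\|^2$. Fix a compact sublevel set. At an equilibrium, the eigenvalues solve $s^2+s+\varsigma=0$, where $\varsigma$ runs over the Hessian eigenvalues. By Lemma 5, the equilibria with $|S|=1$ are hyperbolic sinks, and all others are hyperbolic saddles.

Let $\Theta$ be the time-one map. Choose small disjoint open neighborhoods $O_S$ of the equilibria with the following properties.

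- $\Theta(O_S)\cap O_{S'}=\emptyset$ for $S\ne S'$.
- A solution starting in the neighborhood of a sink converges to it and keeps its flags.
- For a saddle, the points whose first $j$ iterates remain in $O_S$ have volume at most $Ce^{-cj}$.

For the last property, straighten the local stable manifold. In an adapted norm the unstable coordinate then expands by a fixed factor at each step. Those points therefore lie within $Ce^{-cj}$ of a manifold of positive codimension.

The energy loss over one unit of time is continuous in the starting point and vanishes only at equilibria. It is thus bounded below outside $\bigcup_SO_S$. Consequently, each orbit has at most $N_0$ iterates outside this union, for a fixed $N_0$.

Choose an integer $M$ with $c(M-1)\ge n$. Suppose an orbit avoids the sink neighborhoods up to time $jM^{N_0+1}$. Then during one of the $N_0+1$ blocks $[jM^i,jM^{i+1})$, $0\le i\le N_0$, its iterates lie in a single saddle neighborhood. Since (12) has divergence $-(n-1)$, the initial states with this property have volume at most

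$$e^{(n-1)jM^i}\cdot Ce^{-c(M-1)jM^i}\le Ce^{-j}.$$

Summing over blocks and saddles proves the volume bound. It also shows that the union of the basins of the sinks, which is open, has full measure. This proves 1).

In these basins $q$ converges exponentially, and so $p_i\to\psi(\alpha)$ exponentially. For $k=1$, (11) gives $n=(1-\alpha^2)/(\alpha(2-\alpha))$. Since $\psi$ is injective on $(0,1)$, 3) follows.

After time $t^*$, let $e$ be the coordinate vector of the leader. Both filters in (7) then have system matrix $-(L+ee^T)$, which is negative definite, so they converge exponentially. The identity $(L+ee^T)\mathbf 1=e$ shows that in the limit $e^Tu=\sum_j\vartheta_j$ and $\nu=(e^Tu)\mathbf 1$. This proves 2). ■

*Proof of Theorem 4:* 1) Run (6)–(7) with $\vartheta_i=(\theta_i,1)$, and play

$$x_i=P_{K_i}\Big(\theta_i-\frac{\nu_{i,1}}{1+|\nu_{i,2}|}\Big).\tag{13}$$

By Theorem 3, almost every solution converges exponentially, and its actions tend to the NE. Near the limit the flags are constant and the projection is inactive, so the system is smooth. It is invariant under a common shift of $q$ and conserves $\sum_iq_i$. On a level set of this sum, its Jacobian is block triangular with Hurwitz blocks. The implicit function theorem gives the required error bound. The nearby rest points have one leader, so their actions are correct.

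2) Call the hub $0$. Fix the weights with which the leaves hear the hub, and let $a_i$ be the weight with which the hub hears leaf $i$. Let $\xi^*$ be regular for $(a^*,\theta^*)$. Consider weights $a$ near $a^*$ such that

$$\sum_i(a_i-a_i^*)(\mu_i^*-\mu_0^*)=0.\tag{14}$$

These are at most $\kappa$ linear conditions. Under them, the arguments of every $f_i$ at $\xi^*$ are unchanged, so $\xi^*$ remains a rest point. The linearized rest equation of leaf $i$ is

$$M_i\,\delta\xi_i+C_i\,\delta\mu_0+b_i\,\delta\theta_i=0,\tag{15}$$

with coefficients independent of $a$. We keep $\theta_0$ fixed. Regularity has two consequences.

(i) The linearized rest equations are solvable for every $\delta\theta$. Indeed, for parameters $\theta^*+s\,\delta\theta$ there is a rest point within $O(s)$ of $\xi^*$. Take a subsequential limit of the difference quotients.

(ii) Every solution of these equations with $\delta\xi_0=0$ has $\sum_i\delta\theta_i=0$. Indeed, the vector field at $(\theta^*+s\,\delta\theta,\ \xi^*+s\,\delta\xi)$ is $o(s)$, so a correct rest point lies within $o(s)$. The hub's action there has changed by $o(s)$. By (3), it has changed by $-s\sum_i\delta\theta_i/(n+1)$.

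Let $S$ be the set of leaves for which $b_i$ lies in the range of $M_i$. For any other leaf, (15) makes $\delta\theta_i$ a linear function of $\delta\mu_0\in\mathbb R^\kappa$. By (i), at most $\kappa$ leaves lie outside $S$.

For $i\in S$, choose $e_i$ with $M_ie_i=-b_i$, and let $m_i\in\mathbb R^\kappa$ be its message part. Suppose $\sum_{i\in S}c_im_i=0$. Set $\delta\theta_i=c_i/a_i$ and $\delta\xi_i=(c_i/a_i)e_i$ on $S$, and set all other variations to zero. The leaf equations hold. The variation of the hub's input is $\sum_ic_im_i=0$, so its equation holds too. By (ii), $\sum_{i\in S}c_i/a_i=0$.

Thus $(1/a_i)_{i\in S}$ lies in the row space of the matrix with columns $m_i$. This space has dimension at most $\kappa$ and does not depend on $a$. Now vary only the weights in $S$, subject to (14). They fill a manifold of dimension at least $|S|-\kappa$, and $a\mapsto(1/a_i)$ is a diffeomorphism. Hence $|S|\le2\kappa$, and $n-1\le3\kappa$. ■

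*Remark 3:* Theorem 3 supplies the data discussed in [1, Remark 3] without appointing a player. Take $\vartheta_i=1$ and round $\nu_i$ by a continuous map that is constant near each integer. After a finite time this equals $n$ exactly, and $d_i=\lambda_id$ is an exact splitting of $d$. These signals can feed any algorithm that converges from every state once it has such data, provided that its solutions survive the transient. Its asymptotic rate is unchanged. For an initial state drawn uniformly from a ball of small radius $\delta$, the volume bound gives $\mathbb E\,t^*=O(\ln(1/\delta))$.

*Remark 4:* The bound in Theorem 4 is tight up to a constant factor. With labels, $n$ copies of the system in Lemma 3 deliver all the $\theta_j$ on any fixed strongly connected digraph. Algorithm (5) escapes the bound because its messages keep moving after the actions converge.

## IV. Example

Take six Cournot players with $\theta_i=1$ on the hexagon, using (6), (7), and (13). The following values come from Lemma 5; no simulation is involved.

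Up to a common shift of $q$, system (6) has $63$ rest points, of which six are stable. At each stable one, a single player has $h_i=6+\sqrt{31}$ and the others have $h_i=(6-\sqrt{31})/5$. Every player counts six, and the actions tend to the NE value $1/7$.

Now start from a generic state of the triangle, repeated twice. Two opposite players reach $h_i=3+\sqrt7$. Every player counts three, and the actions tend to the wrong value $1/4$, as Theorem 2 requires. This rest point has one unstable direction, so almost every perturbation leads to the correct NE.

## V. Conclusion

Under Assumptions 1–3, a variational GNE can be found without global information from almost every initial state, and no algorithm of the form (2) does so from every state. On fixed undirected graphs, the missing information can be generated by dynamics that come to rest exponentially. On weighted digraphs, a regular rest point of (2) requires messages of dimension linear in $n$.

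Three limitations remain. Our rates are asymptotic: we do not bound their constants polynomially in $n$, and we reduce message dimension rather than total traffic. Algorithm (5) allows arbitrary clock offsets but assumes equal clock speeds. Finally, the lower bound in Theorem 4 does not cover players that receive each neighbor's message separately.
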